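\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{How Small Can the Outer Threshold Be? Stopping Rules with Warm Start for Saddle Point Problems with the Two-Sided Polyak--\L ojasiewicz Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the nested gradient method of Muratidi and Stonyakin \cite{ms} for saddle point problems with the two-sided Polyak--\L ojasiewicz (PL) condition \cite{yang}. Each of its two loops ends when a gradient norm falls below a threshold. The theory of inexact gradients \cite{pks} guarantees termination if the outer threshold is of order $\kappa$ times the inner one, where $\kappa$ is the condition number of the inner problem. We ask whether this factor is still needed when each inner loop starts from the previous inner solution. For a strongly concave inner problem it is not: the optimal factor is of order $\sqrt\kappa$, with no convexity assumed in the outer variable. This improves the certified accuracy of the unchanged method by a factor of order $\kappa$. Under the PL condition alone the factor $\kappa$ is necessary, already for a function of two scalar variables that is strongly convex in the first. It is also necessary without the warm start.
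\end{abstract}

\section{Problem statement}

Consider the problem $\min_x\max_y f(x,y)$ on a product of Euclidean spaces. The function $f$ satisfies the two-sided PL condition
\begin{equation}\label{pl}
\|\nabla_x f(x,y)\|^2\ge 2\mu_1\bigl(f(x,y)-\min f(\cdot,y)\bigr),\qquad
\|\nabla_y f(x,y)\|^2\ge 2\mu_2\bigl(\max f(x,\cdot)-f(x,y)\bigr).
\end{equation}
The gradient $\nabla_xf$ is $L_{11}$-Lipschitz in $x$, the gradient $\nabla_yf$ is $L_{22}$-Lipschitz in $y$, and each is $L_{12}$-Lipschitz in the other variable. All constants are positive, with $\mu_1\le L_{11}$ and $\mu_2\le L_{22}$. Put
\[
g(x)=\max_y f(x,y),\quad g^*=\inf g,\quad \kappa=\frac{L_{22}}{\mu_2},\quad
L=L_{11}+\frac{L_{12}^2}{\mu_2},\quad H=L_{11}+\frac{L_{12}^2}{L_{22}}.
\]

The method of \cite{ms} has two parameters $\gamma,\theta>0$. At the point $x_k$, the inner loop makes the steps
\begin{equation}\label{inner}
z_{j+1}=z_j+\frac1{L_{22}}\nabla_yf(x_k,z_j)
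\end{equation}
and returns as $y_k$ the first $z_j$, $j\ge0$, that passes the test
\begin{equation}\label{intest}
\|\nabla_yf(x_k,z_j)\|\le\mu_2\gamma .
\end{equation}
The outer loop stops if
\begin{equation}\label{outtest}
\|\nabla_xf(x_k,y_k)\|\le\theta,
\end{equation}
and otherwise makes the step
\begin{equation}\label{outer}
x_{k+1}=x_k-\frac1L\nabla_xf(x_k,y_k).
\end{equation}
\emph{Warm start} means that $z_0=y_{k-1}$ for $k\ge1$.

Since $g^*\ge\min f(\cdot,y)$, adding the inequalities \eqref{pl} gives
\begin{equation}\label{cert}
g(x)-g^*\le \max f(x,\cdot)-\min f(\cdot,y)\le
\mathcal E(x,y):=\frac{\|\nabla_xf(x,y)\|^2}{2\mu_1}+\frac{\|\nabla_yf(x,y)\|^2}{2\mu_2}.
\end{equation}
So every $\theta$ gives a valid certificate, and a smaller $\theta$ gives a better one. The only danger is that the method never stops.

\section{Examples of problems in the class}

\subsection{Example 1}
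Let $f(x,y)=F(Ux,Vy)$, where $F$ is smooth and strongly convex--strongly concave and $U,V$ are matrices \cite{yang}. Robust least squares, as formulated in \cite{ms}, has this form. The iterates move only along the row spaces of $U$ and $V$. On these spaces $f$ is strongly convex--strongly concave, so Theorems 1--3 below apply with the constants of the restricted function.

\subsection{Example 2}
Let $\Psi$ be a diffeomorphism whose Jacobian has singular values bounded away from zero. Then $\|\Psi(x)+y\|^2-2\|y\|^2$ satisfies \eqref{pl}. It is strongly concave in $y$ and in general nonconvex in $x$. This is a hidden convex--concave game in the sense of \cite{hidden}. Theorem 4 uses such a function, modified for large $y$ to make its gradient Lipschitz.

\section{Aim of the paper}

In \cite{ms}, following \cite{pks}, the inner error is treated as an arbitrary error of size $L_{12}\gamma$ in $\nabla g$. This proves termination for $\theta>2L_{12}\gamma$, and the value $\sqrt6L_{12}\gamma$ is recommended. The experiments in \cite{ms} show a large saving from the warm start, but the proofs do not use it. Our aim is to find \emph{the smallest $\theta$ for which the warm-started method is guaranteed to stop}.

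For $L_{11}=L_{12}=L_{22}$, with $\kappa$ and $L_{11}/\mu_1$ above an absolute constant, the answer is as follows. The theorems keep the three Lipschitz constants separate.
\begin{center}
\begin{tabular}{|l|l|c|c|}
\hline
Inner problem & Start of the inner loop & Critical $\theta/(\mu_2\gamma)$ & Theorems\\
\hline
strongly concave & warm & $\asymp\sqrt\kappa$ & 1, 4\\
PL & warm & $\asymp\kappa$ & 5\\
strongly concave & arbitrary & $2\kappa-O(1)$ & 6\\
\hline
\end{tabular}
\end{center}
The upper bounds in the last two rows are those of \cite{ms}.

The analyses of inexact gradient methods known to us allow any error of a given size \cite{dgn,nouiehed,pks,vasin}. By the last row, no such analysis can give the first row. The closest estimate is that of Jin, Netrapalli and Jordan \cite{jnj} for gradient descent with an approximate maximization oracle. Its error level has the same order as our threshold, but it bounds the gradient of the Moreau envelope of $g$, which the method does not observe.

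For single-loop descent--ascent, the analogous question concerns the ratio of the step sizes. See \cite{li} for a local analysis in the strongly concave case and \cite{ha} for the PL case. Mourrat \cite{mourrat} constructed a periodic orbit of the descent--ascent flow under the two-sided PL condition. In those dynamics the relative speed of the two variables is prescribed, whereas here the test \eqref{intest} determines it.

Our starting point is that the warm start and the test \eqref{intest} act on $y$ like dry friction. Lemma 1 pairs a stability inequality with an energy inequality, an idea taken from the theory of rate-independent systems \cite{mielke}. The last step of each inner loop overshoots the threshold and can violate the energy inequality. Lemma 2 controls that step by using the next moment at which the test fails.

\section{The gradient method with a warm-started inner loop}

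\subsection{Normalization and known estimates}

Replace $f$ by $f(\mu_2\gamma x/L_{12},\gamma y)/(\mu_2\gamma^2)$. The method commutes with this substitution, and the constants become
\[
\mu_2=L_{12}=\gamma=1,\qquad L_{22}=\kappa,\qquad L_{11}=\lambda,\qquad \mu_1=\nu,
\]
where, in the original constants, $\lambda=L_{11}\mu_2/L_{12}^2$ and $\nu=\mu_1\mu_2/L_{12}^2$. The outer step size is $\eta=1/(1+\lambda)$, and $\nabla_xf$ is measured in units of $L_{12}\gamma$. Theorems are stated in the original units and proved in the normalized ones. Write
\[
p_k=\nabla_xf(x_k,y_k),\qquad P_k=\|p_k\|,\qquad f_k=f(x_k,y_k).
\]

The gradient of $g$ is $(1+\lambda)$-Lipschitz \cite[Lemma A.5]{nouiehed}, and the inner test gives $\|p_k-\nabla g(x_k)\|\le1$ \cite{ms}. Together with \eqref{pl}, this yields
\begin{equation}\label{generic}
g(x_{k+1})\le g(x_k)-\eta P_k\Bigl(\frac{P_k}2-1\Bigr),\qquad g(x_k)-\frac12\le f_k\le g(x_k).
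\end{equation}
We also use the standard inequality \cite[Theorem 2.1.5]{nesterov} for a convex function $\psi$ with $M$-Lipschitz gradient:
\begin{equation}\label{coco}
\psi(z')\ge\psi(z)+\ip{\nabla\psi(z)}{z'-z}+\frac1{2M}\|\nabla\psi(z')-\nabla\psi(z)\|^2 .
\end{equation}

In the rest of this section $f(x,\cdot)$ is $1$-strongly concave, the start is warm, and the outer test is switched off.

\subsection{One inner loop}

Fix $k$, and let $z_0=y_k,z_1,\dots,z_n=y_{k+1}$ be the inner iterates at $x_{k+1}$. Put $Q_j=\|\nabla_yf(x_{k+1},z_j)\|$. The test was passed at $(x_k,z_0)$, so $Q_0\le1+P_k$.

\begin{lemma}
Allow the inner steps to have any step sizes in $(0,1/\kappa]$. Then $Q_{i+1}\le Q_i-\|z_{i+1}-z_i\|$. For $j\le n$, let $a$ be the length of the polygonal line $z_0\dots z_j$, let $d=\|z_j-z_0\|$, and let $A(x)=f(x,z_j)-f(x,z_0)$. Then
\begin{equation}\label{four}
A(x_{k+1})-A(x_k)\ge(Q_j-1)a+d^2 .
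\end{equation}
\end{lemma}

\begin{proof}
Let $\varphi=f(x_{k+1},\cdot)$. Consider one step $z_{i+1}=z_i+hq$, where $q=\nabla\varphi(z_i)$. Put $q^+=\nabla\varphi(z_{i+1})$ and $s_i=hQ_i$. We claim that
\begin{equation}\label{onestep}
Q_{i+1}\le Q_i-s_i,\qquad \varphi(z_{i+1})-\varphi(z_i)\ge s_iQ_{i+1}+\frac{s_i^2}2 .
\end{equation}
The function $\psi=-\varphi-\frac12\|\cdot\|^2$ is convex with $(1/h-1)$-Lipschitz gradient. If $h=1$, it is affine and \eqref{onestep} holds with equality. Otherwise put
\[
e=\nabla\psi(z_{i+1})-\nabla\psi(z_i)=(1-h)q-q^+ .
\]
Adding \eqref{coco} in both directions gives $\|e\|^2\le\ip e{(1-h)q}$, that is, $\ip e{q^+}\ge0$. Hence $Q_{i+1}\le(1-h)Q_i$. Next, \eqref{coco} with $z=z_{i+1}$ and $z'=z_i$ reads
\[
\varphi(z_{i+1})-\varphi(z_i)\ge h\ip q{q^+}+\frac{s_i^2}2+\frac h{2(1-h)}\|e\|^2 .
\]
Since $\|e\|^2\ge2(1-h)(Q_iQ_{i+1}-\ip q{q^+})$, the claim follows.

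By \eqref{onestep}, $Q_{i+1}\ge Q_j+\sum_{i<l<j}s_l$ for $i<j$. Summing the gains gives $A(x_{k+1})\ge Q_ja+a^2/2$. On the other hand, strong concavity and $\|\nabla_yf(x_k,z_0)\|\le1$ give $A(x_k)\le d-d^2/2$. Subtract and use $a\ge d$.
\end{proof}

\subsection{The last step of an inner loop}

Call $k$ \emph{active} if $n\ge1$, and \emph{idle} otherwise. For active $k$ we apply Lemma 1 with $j=n-1$, and from now on $A$, $a$ and $d=d_k$ refer to this choice. For idle $k$ put $d_k=0$. For active $k$ also put
\[
Q=Q_{n-1}>1,\qquad E=(Q-1)a\ge0,\qquad B(x)=f(x,z_n)-f(x,z_{n-1}).
\]
The last step has length $s=Q/\kappa\le(1+P_k)/\kappa$.

\begin{lemma}
Let $k<k'$ be consecutive active indices. Put $b=k$ if $n=1$ and $b=k+1$ if $n\ge2$. Let $D=\eta\sum_{l=b}^{k'}P_l$. Then
\[
B(x_{k'+1})-B(x_b)\ge-E-D^2/\kappa .
\]
\end{lemma}

\begin{proof}
Write $x'=x_{k'+1}$ and
\[
v=\nabla_yf(x_{k+1},z_{n-1}),\quad q'=\nabla_yf(x',z_n),\quad
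w(x)=\nabla_yf(x,z_{n-1})-\nabla_yf(x,z_n).
\]
We have $y_{k'}=z_n$ and $k'$ is active, so $\|q'\|>1$. As $z_n-z_{n-1}=v/\kappa$, inequality \eqref{coco} for $-f(x',\cdot)$ and $-f(x_b,\cdot)$ gives
\[
\kappa B(x')\ge\ip{q'}v+\tfrac12\|w(x')\|^2,\qquad
\kappa B(x_b)\le\ip{\nabla_yf(x_b,z_{n-1})}v-\tfrac12\|w(x_b)\|^2 .
\]
Let $D_1=\|x_{k+1}-x_b\|$ and $D_2=\|x'-x_{k+1}\|$, so that $D_1+D_2\le D$. The vector $v-q'$ is within $D_2$ of $w(x')$ and within $2D_1+D_2$ of $w(x_b)$. Therefore
\[
\|v-q'\|^2\le\Bigl(\frac{\|w(x')\|+\|w(x_b)\|}2+D\Bigr)^2\le\|w(x')\|^2+\|w(x_b)\|^2+2D^2 .
\]
Using $2\ip{q'}v\ge1+Q^2-\|v-q'\|^2$, we obtain
\[
\kappa\bigl(B(x')-B(x_b)\bigr)\ge\frac{1+Q^2}2-\ip{\nabla_yf(x_b,z_{n-1})}v-D^2 .
\]
If $n=1$, the pair $(x_b,z_{n-1})=(x_k,y_k)$ passed the test. The inner product is then at most $Q$, and the right side is at least $-D^2$. If $n\ge2$, the inner product equals $Q^2$. In this case $\kappa a\ge Q_{n-2}\ge Q$, so $(Q^2-1)/2\le Q(Q-1)\le\kappa E$.
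\end{proof}

The loss $E$ in Lemma 2 is exactly the surplus in \eqref{four}. The two cancel in the next estimate.

\subsection{A block of outer iterations}

\begin{lemma}
Let $\lambda+1/\kappa\le\sigma\le1/100$. Suppose that $P_i^2\le1800\sigma$ and that $P_k^2>900\sigma$ for $i\le k<N$. Then
\[
\frac14\sum_{k=i}^{N-1}P_k^2\le f_i-f_N+50 .
\]
\end{lemma}

\begin{proof}
Denote the sum by $S$. The hypotheses give
\begin{equation}\label{star}
1+P_k\le\Bigl(\frac1{30}+\frac1{10}\Bigr)\frac{P_k}{\sqrt\sigma}=\frac{2P_k}{15\sqrt\sigma},\qquad i\le k<N .
\end{equation}

\emph{Step 1: a bound on $\sum d_k^2$.}
Let $k\in[i,N)$ be active, and put $e=\sigma(1+P_k)$. The functions $A$ and $B$ have $2\lambda$-Lipschitz gradients. Write $\nabla A$, $\nabla B$ for these gradients at $x_{k+1}$. Then
\[
p_{k+1}-p_k=\nabla A+\nabla B+r,\qquad \|\nabla A\|\le d,\quad\|\nabla B\|\le s,\quad\|r\|\le\lambda P_k,
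\]
where $r=\nabla_xf(x_{k+1},y_k)-p_k$. In particular, $\|p_{k+1}-p_k\|\le d+e$. Since $x_k-x_{k+1}=\eta p_k$, Taylor's formula and \eqref{four} give
\[
\eta\ip{\nabla A}{p_k}\le A(x_k)-A(x_{k+1})+\lambda\eta^2P_k^2\le-E-d^2+\lambda\eta^2P_k^2 .
\]
As $\eta\le1$, it follows that
\begin{equation}\label{incr}
P_{k+1}^2-P_k^2\le-2d^2+(d+e)^2+4\lambda P_k^2+2\bigl(\ip{\nabla B}{p_k}-E/\eta\bigr).
\end{equation}

Suppose that the next active index $k'$ is less than $N$. Put $W=\sum_{l=k}^{k'}P_l^2$ and $T=k'+1-b\ge1$, and let $\bar p$ be the mean of $p_b,\dots,p_{k'}$. Then $x_b-x_{k'+1}=\eta T\bar p$ and $D^2\le\eta^2TW$. Expanding $B$ at $x_{k+1}$ and using Lemma 2, we get
\[
\eta T\ip{\nabla B}{\bar p}\le B(x_b)-B(x_{k'+1})+\lambda D^2\le E+\sigma D^2 .
\]
Thus $\ip{\nabla B}{\bar p}\le E/\eta+\sigma W$. To replace $\bar p$ by $p_k$, note the two bounds
\[
\|\bar p-p_k\|\le d+s+\lambda\sum_{l=k}^{k'}P_l,\qquad \|\bar p-p_k\|\le2\sqrt W .
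\]
In $\|\nabla B\|\le1/\kappa+P_k/\kappa$, multiply the first term by the first bound and the second term by the second. Since $1/\kappa\le s\le e$, this gives
\[
\ip{\nabla B}{p_k}-E/\eta\le\Bigl(\sigma+\frac2\kappa\Bigr)W+e(d+e)+\frac\lambda\kappa\sum_{l=k}^{k'}P_l .
\]
By \eqref{star},
\begin{gather*}
-2d^2+(d+e)^2+2e(d+e)\le-\frac{d^2}2+11e^2\le-\frac{d^2}2+0.2\,\sigma P_k^2,\\
\frac{2\lambda}\kappa P_l\le\sigma^2(1+P_l)^2\le0.02\,\sigma P_l^2 .
\end{gather*}
Also $4\lambda+2\sigma+4/\kappa\le6\sigma$. Substitution in \eqref{incr} yields
\begin{equation}\label{window}
P_{k+1}^2-P_k^2\le-\frac{d_k^2}2+6.25\,\sigma W .
\end{equation}

For the last active index in $[i,N)$, use instead $2\ip{\nabla B}{p_k}\le2sP_k\le(1+3P_k^2)/\kappa$. This gives \eqref{window} with $W=P_k^2$ and an extra term $\sigma$. For idle $k$ we have $P_{k+1}\le(1+\lambda)P_k$, which gives \eqref{window} with $W=P_k^2$.

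Each $P_l^2$ occurs in at most two of these sums $W$. Summing over $k$, we find
\begin{equation}\label{dsum}
\sum_{k=i}^{N-1}d_k^2\le25\sigma S+2P_i^2+2\sigma\le25\sigma S+3602\sigma .
\end{equation}

\emph{Step 2: the balance of function values.}
An outer step lowers $f$ by at least $\eta(1-\lambda\eta/2)P_k^2\ge0.98P_k^2$. By concavity and \eqref{star}, the following inner loop raises $f$ by at most
\[
Q_0\|y_{k+1}-y_k\|\le(1+P_k)\Bigl(d_k+\frac{1+P_k}\kappa\Bigr)
\le\frac{2P_kd_k}{15\sqrt\sigma}+0.02P_k^2
\le\Bigl(\frac13+0.02\Bigr)P_k^2+\frac{d_k^2}{75\sigma}.
\]
Summing and applying \eqref{dsum} gives $f_N-f_i\le-(0.96-\frac23)S+50\le-S/4+50$.
\end{proof}

\section{Stopping rules}

\subsection{The criterion for the outer problem}

We keep the steps \eqref{inner}, \eqref{outer} and the inner test \eqref{intest}. For the outer loop we propose the rule
\begin{equation}\label{rule}
\|\nabla_xf(x_k,y_k)\|\le30\,\gamma\sqrt{\mu_2H}.
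\end{equation}
It does not involve $\mu_1$. We have not optimized the constant. For equal Lipschitz constants, this threshold is below $\sqrt6L_{12}\gamma$ once $\kappa>300$.

\subsection{Guarantees for the resulting scheme}

Below, $c$, $C$ and $\kappa_0$ denote positive absolute constants.

\begin{theorem}
Let $f(x,\cdot)$ be $\mu_2$-strongly concave for every $x$. Then the warm-started method reaches \eqref{rule}. Counted from the pair $(x_0,y_0)$, the total number of outer and inner steps is at most
\[
C\kappa\Bigl(\frac{g(x_0)-g^*}{\mu_2\gamma^2}+\log2\kappa\Bigr).
\]
The output satisfies $g(\hat x)-g^*\le\mathcal E(\hat x,\hat y)\le451\,H\mu_2\gamma^2/\mu_1$.
\end{theorem}

\begin{proof}
In normalized units the rule is $P_k^2\le900\sigma_*$, where $\sigma_*=\lambda+1/\kappa$. Put $\sigma_j=\max\{2^{-j}/100,\sigma_*\}$, and let $J$ be the first index with $\sigma_J=\sigma_*$. Then $J\le\log_2\kappa$. Let $N_j$ be the first $k$ with $P_k^2\le900\sigma_j$.

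For $k<N_0$ we have $P_k>3$. By \eqref{generic}, $N_0$ is finite and
\[
\frac\eta6\sum_{k<N_0}P_k^2\le f_0-f_{N_0}+\frac12 .
\]
For $1\le j\le J$, apply Lemma 3 with $\sigma=\sigma_j$ and $i=N_{j-1}$. Since $f_k\ge g^*-\frac12$ for all $k$, each $N_j$ is finite. Put $N=N_J$ and $S=\sum_{k<N}P_k^2$. Adding the estimates gives
\[
\frac{\eta S}6\le f_0-f_N+R,\qquad R=\frac12+50J .
\]
Moreover, $f_0-f_N\le g(x_0)-g^*+\frac12$.

Since $\eta\sigma_*\ge1/\kappa$, the number of outer steps is $N\le S/(900\sigma_*)\le\kappa\eta S/900$. Each inner step raises $f$ by at least $1/(2\kappa)$, and each outer step lowers it by at most $\frac32\eta P_k^2$. So the number of inner steps is at most
\[
2\kappa\bigl(f_N-f_0+\tfrac32\eta S\bigr)\le2\kappa\bigl(8(f_0-f_N)+9R\bigr).
\]
Both counts have the stated form. The accuracy follows from \eqref{cert} and $H\ge\mu_1$.
\end{proof}

The accuracy certified in \cite{ms} is $7L_{12}^2\gamma^2/\mu_1$. For equal Lipschitz constants this is larger by a factor of order $\kappa$. The gain carries over to the total work.

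\begin{theorem}
Under the assumptions of Theorem 1, let $\mathcal E_0$ be the value of $\mathcal E$ at the initial pair, and let $0<\varepsilon\le\mathcal E_0/2$. Start with $\gamma=\sqrt{2\mathcal E_0/\mu_2}$. Whenever \eqref{rule} holds, halve $\gamma$ and continue from the current pair. Then a pair with $\mathcal E\le\varepsilon$ is found after at most
\[
C\kappa\Bigl(\frac H{\mu_1}+\log2\kappa\Bigr)\log\frac{H\mathcal E_0}{\mu_1\varepsilon}
\]
evaluations of $\nabla_xf$ and $\nabla_yf$.
\end{theorem}

\begin{proof}
At the start of each stage, $\|\nabla_yf\|\le2\mu_2\gamma$ and $g(x)-g^*\le4\cdot451\,H\mu_2\gamma^2/\mu_1$. This follows from \eqref{cert} for the first stage and from Theorem 1 for the others. By Lemma 1, the first inner loop of a stage takes at most $\lceil\kappa\rceil$ steps. Theorem 1 bounds the rest of the stage by $C\kappa(H/\mu_1+\log2\kappa)$. The bound on $\mathcal E$ is divided by $4$ at each stage.
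\end{proof}

For equal Lipschitz constants put $\kappa_1=L_{11}/\mu_1$. Up to logarithms, Theorem 2 gives $\kappa_1\kappa$, against $\kappa_1\kappa^2$ in \cite{ms,yang}. This is a bound for plain gradient steps, not a record for the class. A proximal outer loop reaches $\kappa_1\kappa$ under \eqref{pl} alone \cite{chen}, and strong concavity permits further acceleration \cite{ljj}.

If $f$ is also strongly convex in $x$, a small change makes every threshold attainable. When an inner step would make \eqref{intest} a strict inequality, shorten it so that equality holds. This is possible by continuity, at the price of a one-dimensional search.

\begin{theorem}
Let $f$ be $\mu_1$-strongly convex in $x$ and $\mu_2$-strongly concave in $y$. With the warm start and the shortened last step, for every $\gamma>0$,
\[
\|\nabla_xf(x_k,y_k)\|^2\le\Bigl(1-\frac{\mu_1}L\Bigr)^k\|\nabla_xf(x_0,y_0)\|^2 .
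\]
\end{theorem}

\begin{proof}
Put $\Delta x=x_{k+1}-x_k$, $\Delta p=p_{k+1}-p_k$ and $d=\|y_{k+1}-y_k\|$. Now $Q_n=1$ whenever $n\ge1$. So \eqref{four} with $j=n$ can be written as $\ip{\Delta p}{\Delta x}\ge d^2+\beta_1+\beta_2$, where
\[
\beta_1=f(x_{k+1},y_k)-f_k-\ip{p_k}{\Delta x},\qquad
\beta_2=f(x_k,y_{k+1})-f_{k+1}+\ip{p_{k+1}}{\Delta x}.
\]
Each $\beta_i$ is at least $\frac\nu2\|\Delta x\|^2$ by strong convexity, and at least $(\|\Delta p\|-d)_+^2/(2\lambda)$ by \eqref{coco}. Hence $\ip{\Delta p}{\Delta x}\ge\nu\|\Delta x\|^2$, and
\[
\ip{\Delta p}{\Delta x}\ge d^2+\frac{(\|\Delta p\|-d)_+^2}\lambda\ge\eta\|\Delta p\|^2 .
\]
Since $\Delta x=-\eta p_k$,
\[
P_{k+1}^2=P_k^2-\frac2\eta\ip{\Delta p}{\Delta x}+\|\Delta p\|^2
\le P_k^2-\frac1\eta\ip{\Delta p}{\Delta x}\le(1-\nu\eta)P_k^2 .
\]
Finally, $\nu\eta=\mu_1/L$.
\end{proof}

\section{Problems on which the method does not stop}

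In this section the method is the original one, \eqref{inner}--\eqref{outer}. The constants $L_{ij}$, $\mu_i$ and $\gamma$ are prescribed, and we construct functions satisfying the assumptions of Section 1 with these constants.

\subsection{A strongly concave inner problem}

Put $\Lambda=\min\{L_{12},\sqrt{\mu_2L_{11}}\}$.

\begin{theorem}
Let $\kappa\ge20$ and $\mu_1\mu_2\le c\Lambda^2$. There are a function $f$ on $\mathbb R^2\times\mathbb R^2$, $\mu_2$-strongly concave in $y$, and a nonempty open set of initial pairs from which the warm-started method satisfies, for all $k$,
\[
\|\nabla_xf(x_k,y_k)\|\ge c\Lambda\gamma,\qquad g(x_k)-g^*\ge c\Lambda^2\gamma^2/\mu_1 .
\]
\end{theorem}

\begin{proof}
The substitution $f\mapsto t^2f(x/t,y/t)$ preserves all constants and rescales $\gamma$. So we keep $\mu_2=L_{12}=1$ and take $\gamma=2\delta$, with $\delta$ small.

\emph{The function.} Identify $\mathbb R^2$ with $\mathbb C$. Fix smooth functions $\rho,\vartheta$ on $[0,\infty)$, with $\rho$ nondecreasing, such that
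\[
\rho(r)=r,\ \ \vartheta(r)=0\ \text{ outside }[\tfrac12,3],\qquad
\rho(r)=1,\ \ \vartheta'(r)=2-r\ \text{ on }[1,2].
\]
For $t\in[0,1]$ put
\[
\rho_t(r)=r+t(1-\delta/8)(\rho(r)-r),\qquad
\Psi_t(re^{i\phi})=\rho_t(r)e^{i(\phi+t\vartheta(r))}.
\]
Each $\Psi_t$ is a diffeomorphism of the plane, and it is the identity if $t=0$ or $r\notin[\frac12,3]$. Its first and second derivatives in $(t,u)$, $u=re^{i\phi}$, are bounded by an absolute constant. Its Jacobian determinant is $\rho_t'\rho_t/r\ge\delta/48$. So its singular values are at least an absolute multiple of $\delta$.

Let $t(y)=\chi(|y|/M)$, where $\chi$ is a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put
\[
F(u,y)=|\Psi_{t(y)}(u)+y|^2-2|y|^2 .
\]
Then $F(\cdot,y)$ is PL with constant $c_1\delta^2$, where $c_1>0$ is absolute. Also $\nabla^2_{yy}F=-2I+O(1/M)$, because $t(y)$ matters only for $|u|\le3$ and varies only for $|y|\le2M$. Fix an absolute $M\ge3$ for which the spectrum of $\nabla_{yy}^2F$ lies in $[-3,-1]$. The other Hessian blocks are then bounded by an absolute constant $C_1\ge1$.

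Take $f(x,y)=F(\beta x,y)$ with $\beta=\min\{1,\sqrt\lambda\}/C_1$, and define $\delta$ by $\nu=c_1\beta^2\delta^2$. This function has the required constants. The hypothesis reads $\nu\le c\min\{1,\lambda\}$, so it makes $\delta$ as small as we need.

\emph{An invariant set.} Write
\[
\beta x=re^{i\phi},\qquad w=\Psi_1(\beta x)=\rho_1(r)e^{i\psi},\qquad w-y=e^{i\psi}v,\quad v=v_1+iv_2 .
\]
We show that one iteration preserves the set
\[
\Omega=\{1\le r\le2,\quad |v|\le\delta,\quad v_2\ge\tfrac34\delta,\quad|v_1|\le\tfrac12v_2\},
\]
which has nonempty interior. For $1\le r\le2$ and $|v|\le1$ we have $t(y)=1$ and $\nabla_yf=2(w-y)$. Thus the inner test is $|v|\le\delta$, and an inner step multiplies $v$ by $1-2/\kappa\ge0.9$.

Put $\omega=2-r$. On $\Omega$ we have $\rho_1=1+\delta(r-1)/8$, and
\[
\partial_\phi F=-2\rho_1v_2,\qquad
\partial_rF=\frac\delta4(2\rho_1-v_1)-2\rho_1\omega v_2 .
\]
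With $h=2\beta^2\eta\le2$, the outer step therefore gives
\[
\Delta r=h(\omega v_2-\delta/4)+O(h\delta^2),\qquad \Delta\phi=hv_2/r^2+O(h\delta^2).
\]
For small $\delta$ we have $|\Delta r|\le\frac18$. Moreover, $\Delta r>0$ if $r\le\frac54$, and $\Delta r<0$ if $r\ge\frac{15}8$. So $r$ stays in $[1,2]$. Next, $\Delta\rho_1=O(h\delta^2)$, $\Delta\psi=O(h\delta)$, and
\[
\Delta\psi=\Delta\phi+\omega\Delta r+O(h\delta^2)
\ge h\delta\Bigl(\frac3{16}+\frac34\omega^2-\frac\omega4\Bigr)-O(h\delta^2)
\ge\frac{h\delta}6-O(h\delta^2).
\]
Since $y$ does not change during the outer step, the new value of $v$ is
\[
\rho_1+\Delta\rho_1-e^{-i\Delta\psi}(\rho_1-v)=v+i\Delta\psi+O(h\delta^2).
\]
So the last two conditions defining $\Omega$ are preserved. If now $|v|>\delta$, the inner loop keeps the direction of $v$ and ends with $0.9\delta\le|v|\le\delta$. Then $v_2\ge\frac2{\sqrt5}|v|>\frac34\delta$. In both cases the new pair lies in $\Omega$.

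\emph{The estimates.} On $\Omega$ we have $\|\nabla_xf\|\ge\beta|\partial_\phi F|/r\ge\frac38\beta\gamma$. Also $g^*\le g(0)=0$, while
\[
g(x)\ge F(\beta x,w)=2|w|^2\ge2=\frac{c_1\beta^2\gamma^2}{2\nu}.
\]
Returning to the original units proves the theorem.
\end{proof}

Suppose that $L_{12}^2\le L_{11}L_{22}$. Then $H\le2L_{11}$, so the smaller of $\sqrt6L_{12}\gamma$ and the threshold \eqref{rule} is at most $43\Lambda\gamma$. Under the hypotheses of Theorem 4, both this threshold and the accuracy it certifies through \eqref{cert} are optimal for the method, up to absolute constants. We do not know the optimal order when $L_{12}^2\gg L_{11}L_{22}$.

\subsection{An inner problem with the PL condition only}

\begin{theorem}
Let $\kappa\ge\kappa_0$, $L_{12}^2\le L_{11}L_{22}$ and $\mu_1\le L_{12}^2/(4L_{22})$. There are a function $f$ on $\mathbb R\times\mathbb R$, $\mu_1$-strongly convex in $x$, and a nonempty open set of initial pairs from which the warm-started method satisfies $|\partial_xf(x_k,y_k)|\ge L_{12}\gamma/4000$ for all $k$.
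\end{theorem}

\begin{proof}
The hypotheses give $\lambda\ge1/\kappa$ and $\nu\le1/(4\kappa)$. Let $\alpha=10^{-3}$ and $\tau=2/\kappa$, and take $\kappa_0$ so large that $\tau\le\alpha/100$.

\emph{The function.} Let $\chi$ vanish for $x\le1$ and equal $1$ for $x\ge2$, with $0\le\chi'\le2$ and $\chi'$ being $4$-Lipschitz. Put
\[
K=[-\alpha-\tau,-\alpha+\tau]\cup[\alpha,\alpha+\tau],\quad
m(y)=\Bigl(1-\frac{\operatorname{dist}(y,K)}\tau\Bigr)_+,\quad
\Phi(y)=\int_{-\infty}^ym .
\]
Then $0\le\Phi\le10/\kappa$. Define
\[
f(x,y)=\frac{x^2}{4\kappa}+\frac{xy}2-y^2-5\alpha\bigl(\chi(x)\Phi(y)+\chi(-x)\Phi(-y)\bigr).
\]
Its gradient is Lipschitz, and almost everywhere
\[
\frac1{4\kappa}\le\partial_{xx}f\le\frac3{4\kappa},\qquad
0.49\le\partial_{xy}f\le0.5,\qquad|\partial_{yy}f|\le\kappa .
\]
The derivative $\partial_yf$ differs from $x/2-2y$ only where $|x|\ge1$ and $|y|\le2\alpha$. There it equals $x/2-2y$ times a factor in $[0.98,1]$. So the inner maximizer is $x/4$, and
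\[
g(x)-f(x,y)\le(y-x/4)^2\le\tfrac12(\partial_yf)^2 .
\]
Thus $f$ has all the required constants.

\emph{An invariant set.} Put $\bar x=2+6\alpha-4\tau$. Let $\Omega$ consist of the pairs with $|\partial_yf|\le1$ such that
\[
\text{either}\quad|y+\alpha|\le\tau,\qquad\text{or}\quad\tau<y+\alpha\le2\tau\ \text{ and }\ x\ge\bar x .
\]
This set contains a neighborhood of $(0,-\alpha)$. On $\Omega$ we have $|x|\le3$ and $x/2\le1+3\alpha+4\tau$. Hence $|\partial_xf-y/2|\le\tau$, and so $-\alpha\le\partial_xf\le-\alpha/4$. Since $f(-x,-y)=f(x,y)$, it suffices to show that one iteration maps $\Omega$ into $\Omega\cup(-\Omega)$.

The outer step gives $x<x^+\le x+\alpha$, so $x^+/2\le1+4\alpha$. If $(x^+,y)$ passes the test, it lies in $\Omega$. Otherwise $\partial_yf(x^+,y)>1$, because $\partial_yf$ increases in $x$. This forces $x^+\ge\bar x$. Indeed, in the first case of the definition of $\Omega$ we have $\partial_yf(\bar x,y)\le1$, and in the second case $x\ge\bar x$ already.

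The inner loop therefore uses the derivative $q(z)=x^+/2-2z-5\alpha m(z)$, which has three properties.
\begin{itemize}
\item On $[-\alpha-\tau,\alpha+\tau]$ we have $0<q\le2$. The loop moves to the right by steps of length at most $\tau$.
\item On $[-\alpha+2\tau,\alpha-\tau]$ we have $m=0$ and $q\ge1+\alpha$. The loop cannot stop there.
\item On $[\alpha,\alpha+\tau]$ we have $m=1$ and $q\le1-3\alpha$. The loop stops on entering this interval and cannot jump over it.
\end{itemize}
If the loop ends in $[-\alpha-\tau,-\alpha+2\tau]$, the new pair is in $\Omega$. Otherwise it ends in $[\alpha-\tau,\alpha+\tau]$, and the new pair is in $-\Omega$.
\end{proof}

\subsection{Inner loops without the warm start}

\begin{theorem}
Let $\kappa>1$. There is a strongly convex--strongly concave quadratic on $\mathbb R\times\mathbb R$ with the following property. For a suitable $x_0$, if the inner loops start alternately from two fixed points, then $|\partial_xf(x_k,y_k)|\ge2(1-1/\kappa)L_{12}\gamma$ for all $k$.
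\end{theorem}

\begin{proof}
Take $f=\lambda x^2/2+xy-y^2/2$ and $x_0=\eta$, and start the $k$-th inner loop at $3(-1)^k$. If $|x_k|\le1$, the error $e_k=y_k-x_k$ has sign $(-1)^k$ and satisfies $1-1/\kappa<|e_k|\le1$. We have $p_k=x_k/\eta+e_k$, so $x_{k+1}=-\eta e_k$ and again $|x_{k+1}|\le1$. Hence $p_0=1+e_0$ and $p_{k+1}=e_{k+1}-e_k$.
\end{proof}

In particular, for arbitrary inner starting points, the constant $2$ in the condition $\theta>2L_{12}\gamma$ of \cite{ms} cannot be lowered uniformly in $\kappa$.

\end{document}
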